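# An Exponential Benefit of Model-Free Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free Bayesian reinforcement learning (RL) places a prior on scalar Bellman targets instead of on transition distributions. It is believed to escape a curse of dimensionality in this way, yet the known statistical separations between the two approaches favour models. In this paper, we prove an exponential separation in the other direction. In a Bellman complete family of MDPs with two actions and a known reward function, a model-free Bayesian agent has logarithmic regret. The exact Bayes-optimal agent has linear regret for exponentially long, under every prior that makes the stages of the MDP independent and under every prior that treats next-state labels symmetrically. We then characterise, for arbitrary function classes, when independent priors learn quickly however large the next-state space is: this happens exactly when the problem is tabular after state aggregation. Finally, we show that density estimation is not the obstacle. For any small class of value functions, we construct a prior whose posterior Bellman operator is accurate long before the transition distribution can be estimated.

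## 1 Introduction

An RL agent must act in a Markov decision process (MDP) that it does not know. In Bayesian RL (BRL), it starts from a prior and ideally follows a Bayes-optimal policy (Martin, 1967; Duff, 2002). A model-based agent holds beliefs about the whole transition distribution. A model-free agent holds beliefs only about a scalar Bellman target.

Fellows et al. (2024) ask what is gained by the second choice. They argue that a posterior over transitions should concentrate slowly in high dimensions, because density estimation does. This argument leaves a gap. An agent never needs the density, only its integrals against value functions. A Dirichlet posterior with a small total pseudo-count estimates each such integral at a rate that does not depend on the number of next states. Moreover, the separations that have been proved point the other way (Sun et al., 2019; Tu & Recht, 2019).

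We address three questions: I) Can model-free BRL be exponentially more efficient than model-based BRL with exact inference and planning? II) For which function classes does model-based BRL avoid this cost? and III) Is the cost caused by density estimation?

The answer to Question I is yes. With $n$-bit states, a model-free agent has regret $O(\log(nT))$ after $T$ episodes, whilst Bayes-optimal agents with priors of the usual kinds have regret at least $T/64$ until $T=2^{\Omega(n)}$. To our knowledge, this is the first exponential statistical separation in favour of model-free RL that holds against a general class of model-based agents. For Question II, we prove that priors with independent stages generalise no better than state aggregation, up to a polynomial at each fixed accuracy. The answer to Question III is no. We introduce the *Bellman-tilted prior*, under which Bayes' rule on full transitions performs model-free regression for a whole class of value functions at once. The cost is governed by the size of that class.

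## 2 Preliminaries

### 2.1 Contextual RL

We work with two-stage episodes, the shortest in which one learnt transition feeds into another. Let $\mathcal X$ be a standard Borel space with a known distribution $\rho$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\rho)$. Let $\mathcal Y$ be a set of $D\ge2$ next states. Logarithms are natural.

A *context* $\phi=(P,V)$ consists of a probability kernel $P(y\mid x)$ and a function $V:\mathcal Y\to[-1,1]$. Episode $t$ runs as follows, with every state observed.

1. The agent sees $x_t\sim\rho$ and an independent price $c_t\sim\mathrm{Unif}[-1,1]$, and chooses $a_t\in\{\pm1\}$.
2. The state moves to $(y_t,a_t,c_t)$, where $y_t\sim P(\cdot\mid x_t)$.
3. The state moves to $(z_t,a_t,c_t)$, where $z_t\in\{\pm1\}$ has mean $V(y_t)$. The reward is $a_t(z_t-c_t)$.

The agent knows this structure, including the reward function, but not $\phi$. We write $PV(x)=\sum_yP(y\mid x)V(y)$. With $f=PV$, the optimal $Q$-function is $Q^\star((x,c),a)=a(f(x)-c)$, and the regret is
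$$R_T(\phi)=\sum_{t=1}^T\mathbb E\big[\,|f(x_t)-c_t|-a_t(f(x_t)-c_t)\big].$$
Suppose the agent forms a prediction $\hat f_t:\mathcal X\to[-1,1]$ from earlier episodes and plays $a_t=\operatorname{sign}(\hat f_t(x_t)-c_t)$. It loses $2|f(x_t)-c_t|$ exactly when $c_t$ falls between $\hat f_t(x_t)$ and $f(x_t)$. Integrating over $c_t$ gives
$$R_T(\phi)=\frac12\sum_{t=1}^T\mathbb E\|\hat f_t-f\|^2.\tag{1}$$

Function approximation is specified by classes $\mathcal V\subseteq[-1,1]^{\mathcal Y}$ and $\mathcal F$, where $\mathcal F$ consists of measurable functions $\mathcal X\to[-1,1]$. The contexts of interest are the Bellman complete ones:
$$\Phi=\{P: PU\in\mathcal F\text{ for all }U\in\mathcal V\}\times\mathcal V.$$
This is a product set, so neither stage constrains the other.

### 2.2 Bayesian RL

A prior $\Pi$ is any distribution over pairs $(P,V)$. It may depend on $\rho,\mathcal F,\mathcal V$ and $T$, and need not be supported on $\Phi$. We require only that the posterior is defined: under each context in $\Phi$, the observed outcomes almost surely have positive marginal likelihood.

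Actions do not affect the law of $(x_t,c_t,y_t,z_t)$, so they have no value as experiments. For every horizon and every discount factor across episodes, the Bayes-optimal policy is therefore
$$a_t=\operatorname{sign}(\hat f_t(x_t)-c_t),\qquad \hat f_t=\mathbb E_\Pi\big[PV\mid (x_i,y_i,z_i)_{i<t}\big].\tag{2}$$
Ties have probability zero. We denote the regret of this policy by $R^\Pi_T(\phi)$. By Jensen's inequality in (1), posterior sampling (Strens, 2000) has at least this much regret.

No agent beats (2) on average over $\Pi$ itself. Like a posterior concentration rate, any benefit of another approach must be measured at fixed contexts. We use the worst case over $\Phi$.

### 2.3 Related Work

A sufficiently tailored prior over models can imitate a model-free agent, as we show in Section 3.2. A lower bound must therefore say which priors it covers.

**Definition 2.1.** A prior is *modular* if $P$ and $V$ are independent, and *$K$-modular* if it is a mixture of $K$ modular priors. It is *label-symmetric* if it is invariant under permuting the outputs of $P$ by any permutation of $\mathcal Y$, with $V$ left unchanged.

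Independence across stages is a standard assumption in model-based BRL. If $V$ is read as a mean reward, modularity is the equally standard independence of transitions and rewards. It places no restriction on generalisation within a stage. Label symmetry instead allows parameters to be shared between stages. It holds for symmetric hierarchical Dirichlet priors, and for Bayesian networks with a shared trunk whose softmax head for $y$ has i.i.d. rows independent of the other weights.

Sun et al. (2019) prove that model-based methods can be exponentially more efficient than model-free ones, and Tu & Recht (2019) prove a polynomial gap in the same direction for linear control. Their model classes contain information that the value classes lack. Here both agents are given the same classes. Jiang (2024) proves an exponential lower bound for one particular model-learning loss.

The closest precedent for our lower bound is the example of Robins & Ritov (1997), in which priors that make two parameters independent cannot estimate a simple functional well; see also Ritov et al. (2014). There, the successful estimator uses known sampling weights that the posterior ignores. Here, the successful agent is itself Bayesian and uses less data than its rival. Our construction uses paired perturbations as in Paninski (2008), and hidden subsets of a large state space as in Foster et al. (2022).

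Fitting a model to a class of value functions is the idea behind value-aware and value-equivalent models (Farahmand et al., 2017; Grimm et al., 2020). Those methods replace the likelihood, whereas Section 4 keeps it and changes only the prior. The tilting step comes from iterative scaling and boosting (Della Pietra et al., 1997; Trevisan et al., 2009). The observation that a near-optimal model cannot admit a cheap improvement is used for multicalibration by Błasiok et al. (2024).

## 3 Analysis of Model-Based BRL

*All proofs are given in Appendix A.*

This section answers Questions I and II. Throughout the paper we make the following closure assumption.

**Assumption 3.1.** $\mathcal F$ is non-empty, and $\alpha+\beta f\in\mathcal F$ whenever $f\in\mathcal F$ and $|\alpha|+|\beta|\le1$.

An *$\eta$-cover* of $\mathcal F$ is a finite set $\mathcal G$ of measurable functions $\mathcal X\to[-1,1]$ with $\min_{g\in\mathcal G}\|f-g\|^2\le\eta$ for all $f\in\mathcal F$. We say that $\mathcal V$ *shatters $\nu$ states* if its members realise every $\pm1$ pattern on some set of $\nu$ states.

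### 3.1 A Model-Free Agent

Our model-free agent has a uniform prior over a cover $\mathcal G$. It models the scalar target $b_t=a_t(z_t-c_t)$ as a Gaussian with mean $a_t(g(x_t)-c_t)$ and variance 4, and predicts with the posterior mean of $g$.

The target $b_t$ is the return. It is also the one-step bootstrapped target if the middle stage is stored in a table and updated first, with step size one. In our hard instances $z_t=V(y_t)$, so $b_t$ is the exact optimal Bellman target.

**Proposition 3.2.** *If $\mathcal G$ is an $\eta$-cover of $\mathcal F$, the model-free agent satisfies $R_T(\phi)\le\eta T/2+4\log|\mathcal G|$ for every $\phi\in\Phi$.*

This is the classical bound for exponential weights (Cesa-Bianchi & Lugosi, 2006). It does not depend on $D$ or $\mathcal V$.

### 3.2 An Exponential Separation

Let $\rho$ be uniform on $\mathcal X=\{\pm1\}^n$, write $x^j$ for the $j$th bit, and let
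$$\mathcal F_n=\{\alpha+\beta x^j:\ j\le n,\ |\alpha|+|\beta|\le1\}.$$
This class is complete for every kernel that depends on a single, unknown bit of the state.

**Theorem 3.3.** *Let $\mathcal F=\mathcal F_n$ and let $\mathcal V$ shatter $2T^2$ states. The Bayes-optimal agent has regret at least $T/64$ at some $\phi\in\Phi$ in each of the following cases:*

- *(a) its prior is $K$-modular and $K\log D\le n/32$;*
- *(b) its prior is label-symmetric and $\log(2T)\le n/43$;*
- *(c) $\mathcal V=[-1,1]^{\mathcal Y}$, the agent is told the true $V$, its prior over $P$ does not depend on $V$, and $\log(2T)\le n/43$.*

**Corollary 3.4.** *Let $n=32k$, $\mathcal Y=\{\pm1\}^k$ and $\mathcal V=[-1,1]^{\mathcal Y}$. The model-free agent has regret at most $1+4\log(9nT)$ on all of $\Phi$. For every $T\le2^{(k-1)/2}$, every modular prior and every label-symmetric prior has $\sup_\Phi R_T^\Pi\ge T/64$.*

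This answers Question I. Inference and planning are exact and no exploration is needed, so the failure is purely statistical. Case (c) shows that it does not come from having to learn $V$.

The proof hides the outcome inside the next state using a one-time pad whose key is $V$. Until the pad is reused, the pairs $(x_i,y_i)$ are pure noise, so the model of the first stage cannot tell which bit matters. Nor can it hedge, because a predicted next state cannot carry all $n$ bits. The model-free agent regresses the decoded scalar on $x$ and soon finds the bit. For $K=1$, the proof of (a) applies to any first-stage kernel fitted to the pairs $(x_i,y_i)$ and composed with any bounded estimate of $V$. It therefore also covers maximum likelihood.

Some restriction on the prior is necessary. Our hard instances are indexed by a bit $j$ and a key. If the prior is uniform over these instances, the likelihood factorises and the posterior over $j$ depends only on the pairs $(x_i,z_i)$. The Bayes-optimal agent for that prior is thus itself model-free.

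### 3.3 Modular Priors Are Tabular

We now consider arbitrary $\mathcal F$ and $\rho$. The *aggregation number* $M(\varepsilon)$ is the least number of cells in a measurable partition of $\mathcal X$ such that
$$\|f-\mathbb E_\rho[f\mid\text{cell}]\|^2\le\varepsilon\qquad\text{for all }f\in\mathcal F.$$
It is the size of the smallest lookup table, laid out before learning, that can represent the whole class.

**Theorem 3.5.** *Let $0<\varepsilon\le1$.*

*(i) If $M(\varepsilon)<\infty$, then for every $D$ and $\mathcal V$ there is a modular Dirichlet prior with*
$$\sup_\Phi R_T^\Pi\le\varepsilon T+6M(\varepsilon)(1+\log T)\qquad\text{for all }T.$$

*(ii) If $\mathcal V$ shatters $2T^2$ states and some modular prior has $\sup_\Phi R^\Pi_T\le\varepsilon T$, then*
$$M(86\varepsilon)\le(3T/\varepsilon)\,D^{\lceil1/\varepsilon\rceil}.$$

Let $T^\star(\varepsilon)$ be the least $T$ such that, for every $D$ and with $\mathcal V=[-1,1]^{\mathcal Y}$, some modular prior has $\sup_\Phi R_T^\Pi\le\varepsilon T$. This asks for a guarantee that is free of $D$, like that of Proposition 3.2.

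**Corollary 3.6.** *Consider any sequence of problems $(\mathcal F,\rho)$ indexed by $n$. Then $T^\star(\varepsilon)$ is polynomially bounded in $n$ for every fixed $\varepsilon$ if and only if $M(\varepsilon)$ is polynomially bounded in $n$ for every fixed $\varepsilon$.*

This answers Question II. Whenever some modular prior is efficient in this sense, so is a table of Dirichlet counts on a fixed partition.

It also shows that the separation is as large as it can be. Quantising every member of an $\eta$-cover gives $M(4\eta)\le\lceil\eta^{-1/2}\rceil^{|\mathcal G|}$. At fixed accuracy, modular priors therefore need time at most doubly exponential in the model-free cost $\log|\mathcal G|$. The class $\mathcal F_n$ has covers of size $O(n)$, so Corollary 3.4 attains this bound.

## 4 The Bellman-Tilted Prior

Our lower bounds use a rich class $\mathcal V$. We now show that a large state space alone does no such harm. Let $\mathcal V$ be finite, let $\mathcal G$ be an $\eta$-cover of $\mathcal F$, and put $\ell=\log(2|\mathcal G||\mathcal V|)$.

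### 4.1 Prior Specification

We index kernels by finite words $w$ over the alphabet $\mathcal G\times\mathcal V$. The empty word gives the uniform kernel. Appending a letter $(g,U)$ tilts the kernel so that its prediction of $U$ moves towards $g$:
$$P_{w(g,U)}(y\mid x)\ \propto\ P_w(y\mid x)\exp\big\{(g(x)-P_wU(x))\,U(y)\big\}.\tag{3}$$
For $\lambda\ge2\ell$, the *Bellman-tilted prior* gives the word $w$ a weight proportional to $e^{-\lambda|w|}$. After $N\ge1$ transitions, the ordinary posterior and its mean are
$$q(w)\propto e^{-\lambda|w|}\prod_{i=1}^NP_w(y_i\mid x_i),\qquad \hat P=\sum_wq(w)P_w.$$

### 4.2 Posterior Bellman Error

**Theorem 4.1.**

*(i) For every sequence of transitions and every $U\in\mathcal V$,*
$$\mathbb E_{w\sim q}\sum_{i=1}^N\big(U(y_i)-P_wU(x_i)\big)^2\le\min_{g\in\mathcal G}\sum_{i=1}^N\big(U(y_i)-g(x_i)\big)^2+2\lambda.$$

*(ii) Under every context in $\Phi$,*
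$$\mathbb E\max_{U\in\mathcal V}\|\hat PU-PU\|^2\le16\eta+\frac{24\lambda}N+\frac{64\,\ell\log D}\lambda.$$

*(iii) Let $\Pi$ be the product of this prior, with $\lambda=2\max\{\ell,\sqrt{T\ell\log D}\}$, and the uniform prior on $\mathcal V$. Then*
$$\sup_\Phi R_T^\Pi\le16\eta T+88(1+\log T)\sqrt{T\ell\log D}.$$

Part (i) says that a single posterior over models fits the targets of every $U$ almost as well as a separate least-squares regression for each. It assumes nothing about the data. It therefore holds in any finite MDP under any exploration policy, with $x$ a state-action pair.

The bounds depend on $\mathcal Y$ only through $\mathcal V$ and the number of bits $\log D$. By contrast, $\Phi$ contains every kernel that ignores $x$, and estimating such a kernel in total variation takes order $D$ samples. The posterior Bellman operator can thus be accurate exponentially sooner than any density estimate, which answers Question III. Combining our results identifies the quantity that does matter.

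**Corollary 4.2.** *For each $n$, let $\mathcal F=\mathcal F_n$, let $\log D\le n/32$, and let $\mathcal V\subseteq\{\pm1\}^{\mathcal Y}$ have VC dimension $\nu_n$. Modular priors can achieve $\sup_\Phi R_T^\Pi\le T/100$ with $T$ polynomially bounded in $n$ if and only if $\nu_n$ is polynomially bounded in $n$.*

## 5 Conclusions

We proved that model-free BRL can be exponentially more efficient than exact model-based BRL under all modular or label-symmetric priors. This confirms the benefit anticipated by Fellows et al. (2024), although its cause is different. A modular model must prepare for every value function that it might later be composed with, whereas a model-free agent regresses on the one that occurs. Preparing for all of them is affordable when the problem is tabular or the value class is small.

Our regret bounds concern two-stage problems in which actions are known not to influence the observations. This suffices for a separation, but we have not extended the upper bounds to long horizons with exploration. Our characterisations hold up to polynomials, and we do not claim that the Bellman-tilted posterior can be computed efficiently.

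## A Proofs

We use Pinsker's inequality in the following form: the KL divergence between two $\pm1$ variables with means $u$ and $v$ is at least $(u-v)^2/2$. We use Hoeffding's lemma in the form $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2/2}$ for $Z\in[-1,1]$.

### A.1 The Model-Free Agent

**Proof of Proposition 3.2.** Let
$$W_t=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\exp\Big(-\frac18\sum_{i\le t}(z_i-g(x_i))^2\Big).$$
The ratio $W_t/W_{t-1}$ is the posterior mean of $e^{-(z_t-g(x_t))^2/8}$. Since $u\mapsto e^{-u^2/8}$ is concave on $[-2,2]$, this ratio is at most $e^{-(z_t-\hat f_t(x_t))^2/8}$. Multiplying over $t$ and keeping one term of $W_T$ gives, for every $g\in\mathcal G$,
$$\sum_t(z_t-\hat f_t(x_t))^2\le\sum_t(z_t-g(x_t))^2+8\log|\mathcal G|.$$
The conditional mean of $z_t$ given $x_t$ and earlier episodes is $f(x_t)$. Taking expectations therefore gives $\sum_t\mathbb E\|\hat f_t-f\|^2\le T\|g-f\|^2+8\log|\mathcal G|$. Now apply (1). ∎

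### A.2 Two Lemmas

Let $m=T^2$ and identify a shattered set of $2m$ states with $[m]\times\{\pm1\}$. For each key $\tau\in\{\pm1\}^m$, choose $V_\tau\in\mathcal V$ with $V_\tau(i,b)=b\tau_i$ on this set.

For $f\in\mathcal F$, define the kernel $P_{f,\tau}$ as follows. Given $x$, draw a sign $\zeta$ with mean $f(x)$ and an independent uniform index $I\in[m]$. Output $y=(I,\zeta\tau_I)$.

Under the context $\phi_{f,\tau}=(P_{f,\tau},V_\tau)$ we have $z=V_\tau(y)=\zeta$, and so $P_{f,\tau}V_\tau=f$. For any $U\in\mathcal V$, put $u_\pm=\mathbb E[U(y)\mid\zeta=\pm1]$, the average of $U(i,\pm\tau_i)$ over $i$. Then
$$P_{f,\tau}U=\frac{u_++u_-}2+\frac{u_+-u_-}2f.$$
The absolute values of the two coefficients sum to $\max(|u_+|,|u_-|)\le1$. Hence $\phi_{f,\tau}\in\Phi$ by Assumption 3.1.

**Lemma A.1.** *Draw $\tau$ uniformly and run $T$ episodes of $\phi_{f,\tau}$. The event $\mathcal E$ that $I_1,\dots,I_T$ are distinct has probability at least $1/2$. Given $\mathcal E$:*

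- *the pairs $(x_t,z_t)$ are i.i.d., with $x_t\sim\rho$ and $\mathbb E[z_t\mid x_t]=f(x_t)$;*
- *$(y_1,\dots,y_T)$ is independent of these pairs, and has an exchangeable law that does not depend on $f$.*

*Proof.* A union bound gives $\mathbb P(\mathcal E^c)\le T^2/(2m)=1/2$. The indices, the key and the pairs $(x_t,z_t)$ are mutually independent. Given distinct indices and all the pairs, the signs $z_t\tau_{I_t}$ are independent and uniform. ∎

We write $\mathbb E_f$ for expectation in this experiment, conditional on $\mathcal E$. By (1),
$$\sup_\Phi R_T\ \ge\ \mathbb E_\tau R_T(\phi_{f,\tau})\ \ge\ \frac14\sum_{t=1}^T\mathbb E_f\|\hat f_t-f\|^2\qquad\text{for every }f\in\mathcal F.\tag{4}$$

The second lemma is the standard bound for random access codes (see Nayak, 1999). For a probability kernel $\kappa$ from $\{\pm1\}^n$ to a finite set, define
$$\Gamma_j(\kappa)=\sum_u\big|\langle\kappa(u\mid\cdot),x^j\rangle\big|.$$
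Then $\langle\kappa v,x^j\rangle\le\Gamma_j(\kappa)$ for every $v$ with values in $[-1,1]$.

**Lemma A.2.** *If $\kappa$ has $J$ outputs, then $\sum_{j=1}^n\Gamma_j(\kappa)^2\le2\log J$.*

*Proof.* Let $x$ be uniform and $u\sim\kappa(\cdot\mid x)$. Then $\Gamma_j(\kappa)=\mathbb E|\mathbb E[x^j\mid u]|$. By Jensen's and Pinsker's inequalities, $\Gamma_j(\kappa)^2\le2\,\mathrm I(x^j;u)$, where $\mathrm I$ is mutual information. The bits are independent, so $\sum_j\mathrm I(x^j;u)\le\mathrm I(x;u)\le\log J$. ∎

### A.3 The Separation

**Proof of Theorem 3.3.** Let $f_j=x^j/2$. Write $\mathbb E_j$ for $\mathbb E_{f_j}$, and $\mathbb E_0$ for $\mathbb E_f$ with $f=0$. We show in each case that, for every $t\le T$,
$$\frac1n\sum_{j=1}^n\mathbb E_j\langle\hat f_t,x^j\rangle\le\frac14.\tag{5}$$
This suffices. Indeed $\|\hat f_t-f_j\|\ge\frac12-\langle\hat f_t,x^j\rangle$, so (5) and Jensen's inequality give $\frac1n\sum_j\mathbb E_j\|\hat f_t-f_j\|^2\ge\frac1{16}$. Averaging (4) over $j$ then shows that one of the finitely many contexts $\phi_{f_j,\tau}$ has regret at least $T/64$.

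Fix $t$ and put $N=t-1$.

*Case (a).* The likelihood is a function of $P$ times a function of $V$, so each modular component remains modular after conditioning. Hence
$$\hat f_t=\sum_{k=1}^K\pi_k\,\kappa_kv_k,$$
where $\pi_k$ are the posterior weights of the components, and $\kappa_k$ and $v_k$ are the posterior means of $P$ and $V$ in component $k$. If the first-stage data have zero likelihood in a component, its weight is zero and we take $\kappa_k$ to be uniform.

It follows that $\langle\hat f_t,x^j\rangle\le\max_k\Gamma_j(\kappa_k)$. Each $\kappa_k$ is a function of $(x_i,y_i)_{i\le N}$. By Lemma A.1, these data have the same law under every $\mathbb E_j$ as under $\mathbb E_0$. By Cauchy–Schwarz and Lemma A.2, the left side of (5) is at most
$$\mathbb E_0\Big(\frac1n\sum_k\sum_j\Gamma_j(\kappa_k)^2\Big)^{1/2}\le\sqrt{\frac{2K\log D}n}\le\frac14.$$

*Case (b).* Write $\Pi(dP,dV)=\Pi(dV)\Pi_V(dP)$. By averaging over permutations, we may take every $\Pi_V$ to be invariant under relabelling the outputs.

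Let $X=(x_1,\dots,x_N)$ and let $S$ be the *unordered* set $\{(y_i,z_i):i\le N\}$. The $y_i$ are distinct. By invariance, the quantity
$$C_V(X)=\int\prod_iP(y_i\mid x_i)\,\Pi_V(dP)$$
does not depend on which distinct states they are. The posterior of $V$ is
$$q(dV)\propto C_V(X)\prod_i\frac{1+z_iV(y_i)}2\,\Pi(dV),$$
and so is a function of $(X,S)$.

Given $V$ and the data, the posterior mean of $P(\cdot\mid x)$ puts some mass $\kappa_{X,V}(i\mid x)$ on $y_i$, and spreads the remaining mass $\kappa_{X,V}(0\mid x)$ evenly over the unseen states. By invariance again, the kernel $\kappa_{X,V}$ into $\{0,\dots,N\}$ does not depend on the $y_i$. Therefore
$$\hat f_t=\int\kappa_{X,V}\,v_V\;q(dV),$$
where $v_V(i)=V(y_i)$ and $v_V(0)$ is the average of $V$ over the unseen states. By Jensen's inequality and Lemma A.2,
$$\langle\hat f_t,x^j\rangle\le G_j:=\int\Gamma_j(\kappa_{X,V})\,q(dV),\qquad\sum_jG_j^2\le2\log T.$$
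Each $G_j$ is a function of $(X,S)$.

It remains to show that $(X,S)$ says little about $j$. By Lemma A.1, the law of $S$ given $(X,z_1,\dots,z_N)$ depends only on $s=\sum_iz_i$. The likelihood ratio of $(X,S)$ under $\mathbb E_j$ with respect to $\mathbb E_0$ is thus
$$\Lambda_j=\mathbb E_0\Big[\prod_i\big(1+\tfrac12x_i^jz_i\big)\,\Big|\,X,s\Big]=\sum_{r=0}^N2^{-r}\binom Nr^{-1}e_r(x_1^j,\dots,x_N^j)\,e_r(z_1,\dots,z_N),$$
where $e_r$ is the $r$th elementary symmetric polynomial.

Under $\mathbb E_0$, all the signs in this expression are independent and uniform. The $e_r$ are then orthogonal, with second moments $\binom Nr$. Hence $\mathbb E_0\Lambda_j^2=\sum_{r\le N}4^{-r}\le4/3$. By Cauchy–Schwarz, the left side of (5) is at most
$$\frac1n\sum_j\mathbb E_0[\Lambda_jG_j]\le\sqrt{\frac43\cdot\frac{2\log T}n}\le\frac14.$$

*Case (c).* Take $V_\tau=0$ outside the shattered set. Now $\hat f_t=\kappa V_\tau$, where the posterior mean $\kappa$ is a function of $(x_i,y_i)_{i\le N}$.

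Given $\mathcal E$ and the first $N$ episodes, the key bits at unseen indices are uniform. The conditional mean $\bar V$ of $V_\tau$ therefore vanishes outside the $2N$ states $(I_i,\pm1)$. Merge all other outputs of $\kappa$ into one, obtaining a kernel $\kappa'$ with at most $2T$ outputs. Then
$$\mathbb E_j\langle\hat f_t,x^j\rangle=\mathbb E_j\langle\kappa\bar V,x^j\rangle\le\mathbb E_j\Gamma_j(\kappa')=\mathbb E_0\Gamma_j(\kappa').$$
As in case (a), the average over $j$ is at most $\sqrt{2\log(2T)/n}\le1/4$. ∎

**Proof of Corollary 3.4.** Rounding $\alpha$ and $\beta$ towards zero on a grid of spacing $T^{-1/2}$ gives a $(2/T)$-cover of $\mathcal F_n$ of size at most $9nT$. Proposition 3.2 gives the upper bound.

For the lower bound, $2T^2\le2^k=D$. Also $\log(2T)\le\log D=k\log2\le n/43$. Theorem 3.3 applies. ∎

### A.4 The Characterisation

**Proof of Theorem 3.5(i).** Fix a partition with $M=M(\varepsilon)$ cells. Under the prior, $P(\cdot\mid x)$ is constant on each cell, with independent $\mathrm{Dirichlet}(1/D,\dots,1/D)$ values. Independently, the numbers $(1+V(y))/2$ are i.i.d. $\mathrm{Beta}(\beta,\beta)$, where $12\beta^2=\varepsilon$.

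Fix an episode $t$ and a cell $C$ of positive mass, and let $\bar f$ be the mean of $f$ on $C$. Let $A$ be the set of earlier episodes with $x_i\in C$, and let $r=|A|$. Let $n_y$ count all earlier visits to $y$, let $r_y$ count those in $A$, and let $\bar z(y)$ be the average of $z_i$ over all $n_y$ visits.

At visited states the posterior mean of $V$ is $\hat V(y)=n_y\bar z(y)/(n_y+2\beta)$, which is within $2\beta$ of $\bar z(y)$. On $C$, the prediction is $\hat f_t=(v_0+\sum_{i\in A}\hat V(y_i))/(r+1)$, where $v_0$ is the average of $\hat V$ over $\mathcal Y$. Hence
$$(r+1)|\hat f_t-\bar f|\le|Z_1+Z_2|+2\beta r+2,$$
where
$$Z_1=\sum_{i\in A}(\bar z(y_i)-V(y_i)),\qquad Z_2=\sum_{i\in A}(V(y_i)-\bar f).$$
Given all the $(x_i,y_i)$, the variable $Z_1$ is centred, with variance at most $\sum_{y:n_y>0}r_y^2/n_y\le r$. Given $A$, the variable $Z_2$ is a sum of $r$ independent centred terms of variance at most one. So $\mathbb E[(Z_1+Z_2)^2\mid A]\le2r$, and
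$$\mathbb E[(\hat f_t-\bar f)^2\mid A]\le\frac{3(2r+4)}{(r+1)^2}+12\beta^2\le\frac{12}{r+1}+\varepsilon.$$
Since $r$ is binomial with parameters $t-1$ and $\rho(C)$, we have $\mathbb E[1/(r+1)]\le1/(t\rho(C))$. Summing over cells and adding the orthogonal approximation error gives $\mathbb E\|\hat f_t-f\|^2\le2\varepsilon+12M/t$. Now apply (1). ∎

**Proof of Theorem 3.5(ii).** We first couple the experiments of Lemma A.1 for all $f$. Let $\omega$ consist of the following independent variables:

- a uniform time $t\in[T]$;
- inputs $x_1,\dots,x_T$ drawn from $\rho$;
- states $y_1,\dots,y_T$ with their law given $\mathcal E$;
- variables $\xi_1,\dots,\xi_T$ that are uniform on $[-1,1]$.

For each $f\in\mathcal F$, set $z_i=\operatorname{sign}(f(x_i)-\xi_i)$. By modularity, the prediction at time $t$ has the form $\kappa_\omega v_{\omega,f}$, where the kernel $\kappa_\omega$ does not depend on $f$ and $|v_{\omega,f}|\le1$. By (4),
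$$\mathbb E_\omega\|\kappa_\omega v_{\omega,f}-f\|^2\le4\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{6}$$

*Step 1: a finite net.* Let $\mathcal N\subseteq\mathcal F$ be a finite set with pairwise distances greater than $\sqrt{32\varepsilon}$. By (6) and Markov's inequality, each $f\in\mathcal N$ is within $\sqrt{8\varepsilon}$ of its prediction with probability at least $1/2$.

For fixed $\omega$, the prediction depends on $f$ only through $z_1,\dots,z_{t-1}$, and so takes at most $2^{T-1}$ values. Each value is within $\sqrt{8\varepsilon}$ of at most one member of $\mathcal N$. Hence $|\mathcal N|\le2^T$. Choose $\mathcal N$ to be maximal, so that every $f\in\mathcal F$ is within $\sqrt{32\varepsilon}$ of it.

*Step 2: a random partition.* We use Maurey's sampling argument (Pisier, 1981). Let $k=\lceil1/\varepsilon\rceil$, order $\mathcal Y$, and draw $k$ further independent uniform variables on $[0,1]$. Let $u_1(x),\dots,u_k(x)$ be the corresponding quantiles of $\kappa_\omega(\cdot\mid x)$, and put
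$$\tilde f(x)=\frac1k\sum_{l=1}^kv_{\omega,f}(u_l(x)).$$
Given $\omega$, this has mean $\kappa_\omega v_{\omega,f}(x)$ and variance at most $\varepsilon$. By (6), $\mathbb E\|\tilde f-f\|^2\le5\varepsilon$. Moreover, $\tilde f$ is constant on the level sets of $(u_1,\dots,u_k)$. There are at most $D^k$ of these, and they do not depend on $f$.

*Step 3: one partition for all $f$.* We adapt the derandomisation of Newman (1991). Let $\theta=\varepsilon/T$. Make each atom of $\rho$ of mass greater than $\theta$ a *heavy* block. Split the rest of $\mathcal X$ into finitely many *light* blocks of mass at most $\theta$, and merge light blocks until at most one has mass $\theta/2$ or less. There are then at most $2/\theta+1\le3T/\varepsilon$ blocks in total.

On each light block $B$, use an independent copy of the construction in Step 2. On each heavy block, use the exact value of $f$. For fixed $f$, the errors $L_B=\int_B(\tilde f-f)^2d\rho$ of the light blocks are independent, lie in $[0,4\theta]$, and have total mean at most $5\varepsilon$. Using $e^u\le1+(e-1)u$ on $[0,1]$,
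$$\mathbb P\Big(\sum_BL_B>13\varepsilon\Big)\le\exp\Big(\frac{(5(e-1)-13)\varepsilon}{4\theta}\Big)\le e^{-T}.$$
Since $2^Te^{-T}<1$, some realisation has error at most $13\varepsilon$ for every $f\in\mathcal N$.

Splitting each light block by its level sets gives a partition with at most $(3T/\varepsilon)D^k$ cells. Every $f\in\mathcal F$ is within $\sqrt{13\varepsilon}+\sqrt{32\varepsilon}\le\sqrt{86\varepsilon}$ of a function that is constant on these cells. The conditional expectation is the closest such function. ∎

**Proof of Corollary 3.6.** Part (i) gives
$$T^\star(2\varepsilon)=O\Big(\frac{M(\varepsilon)}\varepsilon\log\frac{2M(\varepsilon)}\varepsilon\Big).$$
Part (ii), with $T=T^\star(\varepsilon)$ and $D=2T^2$, gives $M(86\varepsilon)\le(3T/\varepsilon)(2T^2)^{\lceil1/\varepsilon\rceil}$. ∎

### A.5 The Bellman-Tilted Prior

**Proof of Theorem 4.1.** There are $(e^\ell/2)^r$ words of length $r$, so
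$$\sum_we^{-\ell|w|}=2.\tag{7}$$
In particular, the prior is proper.

*Part (i).* Fix a letter $(g,U)$ and put $\delta=g(x)-P_wU(x)$. By Hoeffding's lemma, the logarithm of the normalising constant in (3) is at most $\delta P_wU(x)+\delta^2/2$. Hence
$$\log\frac{P_{w(g,U)}(y\mid x)}{P_w(y\mid x)}\ \ge\ \delta\big(U(y)-P_wU(x)\big)-\frac{\delta^2}2=\frac{(U(y)-P_wU(x))^2-(U(y)-g(x))^2}2.$$
Let $H_w$ be the sum of the last numerator over the $N$ transitions. Then $q(w(g,U))\ge q(w)e^{H_w/2-\lambda}$.

Appending a fixed letter is an injective map on words, so $\sum_wq(w(g,U))\le1$. It follows that $\mathbb E_qe^{H_w/2}\le e^\lambda$. Jensen's inequality gives $\mathbb E_qH_w\le2\lambda$, as required.

*Part (ii).* We first bound the length of a word drawn from the posterior. The empty word contributes $D^{-N}$ to the normalising constant of $q$, and every likelihood is at most one. Thus $q(w)\le D^Ne^{-\lambda|w|}$. Since $\lambda\ge2\ell$, (7) gives $\mathbb E_qe^{\lambda|w|/2}\le2D^N$. By Jensen's inequality,
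$$\mathbb E_q|w|\le\frac{4N\log D}\lambda.\tag{8}$$

Next we relate empirical and true errors. For $U\in\mathcal V$ and a fixed $h:\mathcal X\to[-1,1]$, put $\Delta=h-PU$ and
$$S_U(h)=\sum_{i=1}^N\Big[(U(y_i)-h(x_i))^2-(U(y_i)-PU(x_i))^2\Big].$$
The $i$th summand is $\sigma_i=\Delta(x_i)^2-2\Delta(x_i)(U(y_i)-PU(x_i))$. By Hoeffding's lemma and $\Delta^2\le4$,
$$\mathbb E[e^{-\sigma_i/4}\mid x_i]\le e^{-\Delta(x_i)^2/8}\le1-\frac{\Delta(x_i)^2}{16},\qquad\mathbb E[e^{\sigma_i/4}\mid x_i]\le e^{3\Delta(x_i)^2/8}\le1+\Delta(x_i)^2.$$
The transitions are independent, so
$$\mathbb Ee^{-S_U(h)/4}\le e^{-N\|\Delta\|^2/16},\qquad\mathbb Ee^{S_U(h)/4}\le e^{N\|\Delta\|^2}.\tag{9}$$

For each $U$, choose $g_U\in\mathcal G$ with $\|g_U-PU\|^2\le\eta$. Define
$$Y_1=\sup_{w,U}\Big\{\frac N{16}\|P_wU-PU\|^2-\frac{S_U(P_wU)}4-\ell|w|\Big\},\qquad Y_2=\max_U\Big\{\frac{S_U(g_U)}4-N\eta\Big\}.$$
Bounding each supremum of exponentials by a sum, (7) and (9) give $\mathbb Ee^{Y_1}\le2|\mathcal V|$ and $\mathbb Ee^{Y_2}\le|\mathcal V|$. Hence $\mathbb EY_1\le\ell$ and $\mathbb EY_2\le\ell$.

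Part (i) gives $\mathbb E_qS_U(P_wU)\le S_U(g_U)+2\lambda$. By convexity of the squared norm, for all $U$ simultaneously,
$$\frac N{16}\|\hat PU-PU\|^2\le\frac N{16}\mathbb E_q\|P_wU-PU\|^2\le Y_1+Y_2+N\eta+\frac\lambda2+\ell\,\mathbb E_q|w|.$$
Take the maximum over $U$ and then expectations. The claim follows from (8) and $2\ell\le\lambda$.

*Part (iii).* Put $\chi=\sqrt{T\ell\log D}$. If $\ell>T\log D$, then $\chi>T\log2$, and the claim follows from $R_T\le2T$. Otherwise $\ell\le\chi$ and $\lambda=2\chi$.

By modularity, $\hat f_t=\hat P_t\hat V_t$, where the posterior mean $\hat V_t$ lies in the convex hull of $\mathcal V$. Therefore
$$\frac12\|\hat f_t-PV\|^2\le\max_{U\in\mathcal V}\|\hat P_tU-PU\|^2+\|P(\hat V_t-V)\|^2.$$
The first term is at most 4 when $t=1$. By part (ii), its expectations sum to at most $4+16\eta T+48\chi(1+\log T)+32\chi$.

By Jensen's inequality, the expectation of the second term is at most $\mathbb E(\hat V_t(y_t)-V(y_t))^2$. The marginal likelihood of the $z_t$ given the $y_t$ is at least $1/|\mathcal V|$ times their true likelihood. By the chain rule, the expected KL divergences of the one-step predictions sum to at most $\log|\mathcal V|$. Pinsker's inequality then bounds the sum of the second terms by $2\log|\mathcal V|\le2\chi$.

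Since $\chi\ge\log2$, we have $4\le6\chi$. Adding the terms and applying (1) completes the proof. ∎

**Proof of Corollary 4.2.** If a modular prior has worst-case regret at most $T/100$, Theorem 3.3(a) forces $\nu_n<2T^2$.

Conversely, the Sauer–Shelah lemma gives $\log|\mathcal V|\le\nu_n\log(D+1)$. Take the $(2/T)$-cover from the proof of Corollary 3.4, so that $\ell=O(n\nu_n+\log(nT))$. Theorem 4.1(iii) bounds the regret by
$$32+O\Big((1+\log T)\sqrt{Tn\big(n\nu_n+\log(nT)\big)}\Big).$$
This is at most $T/100$ for some $T$ that is polynomial in $n$ and $\nu_n$. ∎
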